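# Residuals of Conjugate Gradient Method for a Gaussian Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact residual formulas for the Conjugate Gradient (CG) method and the minimal residual method (MINRES) are available for a few special right-hand sides. This paper treats a standard real Gaussian right-hand side, in exact arithmetic and with zero initial guess. Let $A$ be any nonsingular real symmetric matrix, positive definite for CG. We show that at each step $k$ before termination the norm minimized by the method is, with any prescribed probability less than one, within a factor $O(\sqrt{\log(k+2)})$ of its value for one deterministic right-hand side. That right-hand side is computed from the spectrum and $k$, and its squared eigencomponents are $\ell_1$ Lewis weights. The factor depends on neither the dimension nor the spectrum, and its order is best possible for this comparison. For two classical hard cases, Frank's example and the one-dimensional model problem, we find the residuals at every step up to constant factors, and we show that the rescaled convergence curves tend to a random curve at its points of continuity.

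## 1 Introduction

Two tridiagonal systems $Ax=b$ have long served as examples of slow convergence for CG. One is the system on which Frank [6] tried Richardson's method in 1960, and the other is the one-dimensional model problem. Li [12] asked for the actual size of their residuals, as opposed to upper bounds, and obtained closed formulas; for the model problem see also [14, 15]. These formulas concern special right-hand sides, chiefly the *flat* one, whose suitably scaled eigencomponents all have the same magnitude. Any other right-hand side is reached through its largest and smallest eigencomponents [12, Remark 2.1]. For a standard Gaussian $b\in\mathbb R^n$ the smallest is about $1/n$, so the resulting bounds are more than a factor $n$ apart. How large is the residual for a typical right-hand side?

The question makes sense for every matrix. For a given spectrum, the worst right-hand side leads to a min-max polynomial problem [8], and the best polynomial chosen before the random data are seen solves a least squares problem [17]. Neither describes what CG does on a typical $b$. The potential-theoretic estimates of Beckermann and Kuijlaars [1, 2] concern $n$th roots and do not see powers of $n$. Random starting vectors for the Lanczos eigenvalue method were studied in [9]. When $A$ itself is a large sample covariance matrix, the residuals at a fixed step have deterministic limits [5, 16]. We know of no earlier two-sided estimate for an arbitrary spectrum that is sharper than a power of $n$ or $k$.

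In this paper we give such an estimate. Let $\rho_k$ be the norm minimized at step $k$ for a standard real Gaussian $b$. Let $\Phi_k(\omega)$ be the same norm when the squared eigencomponents of $b$ are $\omega_1,\dots,\omega_n$. For every nonsingular real symmetric $A$ (positive definite for CG) and every $k$ below the number of distinct eigenvalues, a simple fixed point iteration produces weights $\omega^*$ with

$$
\mathbb E\rho_k^2\le\frac8\pi\,\Phi_k(\omega^*)^2,\qquad
\mathbb P\left\{\rho_k\le\frac{\delta\,\Phi_k(\omega^*)}{\sqrt{\log(k+2)}}\right\}\le C\delta\quad(\delta>0).\tag{1.1}
$$

Here $C$ is an absolute constant, and the logarithm cannot be removed. For the two hard cases no logarithm is lost, and $\rho_k$ has the following order for every $0\le k<n$.

| | MINRES | CG |
|---|---|---|
| Frank's example | $\sqrt{\dfrac n{k+1}}\Big/\log\dfrac{en}{n-k}$ | $n-k$ |
| Model problem | $\sqrt{\dfrac n{k+1}}\;\dfrac{n-k}n$ | $\dfrac{(n-k)^2}n$ |

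Thus the flat formulas of [12] have the typical order as long as a fixed fraction of the $n$ steps remains. Near the end they are too large, by a factor as big as $\sqrt n$.

The weights $\omega^*$ are due to Lewis [11], and the iteration for them to Cohen and Peng [4]. Heavy-tailed diagonal scalings are known to be related to $\ell_1$ geometry through subspace embeddings [19]. Our proof combines a rank-one update argument familiar from random matrix theory [18] with the principle that a monotone event which no local change makes likely has a steep threshold [7].

Section 2 proves (1.1). Sections 3 and 4 treat the two hard cases, and Section 5 finds their limiting convergence curves. Section 6 concludes.

**Notation.** Arithmetic is exact and $x_0=0$. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. The variables $g_1,g_2,\dots$ are independent standard real Gaussians. The letters $c,C$ denote positive absolute constants, and $x\lesssim y$ means $x\le Cy$. For a random $\rho\ge0$ and a number $x>0$, we write $\rho\asymp x$ if

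$$
\mathbb E\rho^2\le Cx^2\quad\text{and}\quad\mathbb P\{\rho\le\delta x\}\le C\delta\ \text{ for all }\delta>0 .
$$

## 2 A framework for residuals with a Gaussian right-hand side

Let $A=U\,\mathsf{diag}(\lambda_1,\dots,\lambda_n)U^T$ be nonsingular, with $U$ orthogonal, and let $b=Ug$. At step $k$, MINRES minimizes $\|b-Ax\|_2$ over the Krylov subspace, and CG minimizes $\|b-Ax\|_{A^{-1}}$, which is the $A$-norm of the error. Put $d_j=1$ for MINRES and $d_j=\lambda_j^{-1/2}$ for CG. For positive weights $\omega_j$ define

$$
\Phi_k(\omega)^2=\min_{\deg p\le k,\ p(0)=1}\ \sum_{j=1}^n\omega_jd_j^2\,p(\lambda_j)^2 .\tag{2.1}
$$

Then $\rho_k=\Phi_k(g_1^2,\dots,g_n^2)$. We assume that $k$ is less than the number of distinct eigenvalues, since otherwise $\rho_k=0$.

Let $V$ be the $n\times k$ matrix with entries $d_j\lambda_j^i$, $1\le i\le k$. Let $\mathcal V$ be its range and $\Omega=\mathsf{diag}(\omega)$. The quantities that will take the place of $g_j^2$ are

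$$
\eta_j(\omega)=1-\big[\Omega^{1/2}V(V^T\Omega V)^{-1}V^T\Omega^{1/2}\big]_{jj},\tag{2.2}
$$

with $\eta_j=1$ for $k=0$. They do not change when $\omega$ is multiplied by a scalar.

We work in $\mathcal V^\perp$, which has dimension $m=n-k$. Let the columns of $B\in\mathbb R^{n\times m}$ be any basis of it, and let $a_j^T$ be the rows of $B$. Counting zeros of polynomials shows that $\mathcal V$ contains neither $d$ nor a coordinate vector. Hence $\varphi=B^Td$ and all $a_j$ are nonzero. Put

$$
M(\omega)=\sum_j\frac{a_ja_j^T}{\omega_j},\qquad\|z\|_\omega^2=\sum_j\frac{z_j^2}{\omega_j}.
$$

Problem (2.1) minimizes $y^T\Omega y$ subject to $B^Ty=\varphi$. Also, $\Omega^{1/2}V$ and $\Omega^{-1/2}B$ have orthogonally complementary ranges. Therefore

$$
\Phi_k(\omega)^2=\varphi^TM(\omega)^{-1}\varphi=\max_{z\in\mathcal V^\perp}\frac{(z^Td)^2}{\|z\|_\omega^2},\qquad
\omega_j\eta_j(\omega)=a_j^TM(\omega)^{-1}a_j=\max_{z\in\mathcal V^\perp}\frac{z_j^2}{\|z\|_\omega^2}.\tag{2.3}
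$$

The map $\omega\mapsto\big(\sqrt{\omega_j\eta_j(\omega)}\big)_j$ is monotone and homogeneous of degree $1/2$. It therefore contracts the distance $\max_j|\log(\omega_j/\omega_j')|$ by a factor $1/2$, and its iterates converge to the unique positive solution of

$$
\omega_j^*=\eta_j(\omega^*),\qquad1\le j\le n.\tag{2.4}
$$

These are the $\ell_1$ Lewis weights of $\mathcal V^\perp$ [4, 11].

By (2.3), $\rho_k^2=\varphi^TM^{-1}\varphi$ with $M=\sum_ja_ja_j^T/g_j^2$. The variable $1/g_j^2$ is stable of index $1/2$:

$$
\mathbb E\,e^{-s/g_j^2}=e^{-\sqrt{2s}}=\exp\Big(-\int_0^\infty(1-e^{-sx})\,\nu(dx)\Big),\qquad\nu(dx)=\frac{x^{-3/2}\,dx}{\sqrt{2\pi}}.\tag{2.5}
$$

Thus, for $h>0$, the variable $h^2/g_j^2$ can be realized as the sum of the points of a Poisson process with intensity $h\nu$. Moreover,

$$
\sum_jz_j^2/g_j^2\quad\text{has the same law as}\quad\|z\|_1^2/g_1^2.\tag{2.6}
$$

We need three standard facts about a Poisson process $\Pi$ with intensity $\kappa$ [10, Chapters 4, 18, 19]. Write $D_\xi f=f(\Pi\cup\{\xi\})-f(\Pi)$.

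- *Mecke's formula.* For nonnegative or absolutely integrable $F$,
$$\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi\setminus\{\xi\})=\int\mathbb EF(\xi,\Pi)\,\kappa(d\xi).$$
- *The Margulis–Russo formula.* If $\kappa$ is finite and $f$ is bounded, then under the intensity $p\kappa$ we have $\frac d{dp}\mathbb Ef=\int\mathbb ED_\xi f\,\kappa(d\xi)$.
- *The Fock space representation.* For bounded $f$, $\operatorname{Var}f=\sum_{r\ge1}W_r$, where $W_r=\frac1{r!}\int(\mathbb ED_{\xi_1}\cdots D_{\xi_r}f)^2\,d\kappa^r$.

Applying the last fact to $D_\xi f$ gives $\int\mathbb E(D_\xi f)^2d\kappa=\sum_rrW_r$. Consequently

$$
2\operatorname{Var}f\le\int\mathbb E(D_\xi f)^2\,d\kappa+\int(\mathbb ED_\xi f)^2\,d\kappa.\tag{2.7}
$$

**Lemma 2.1** *If $\eta_j(\omega)\le\omega_j$ for all $j$, then $\mathbb EM^{-1}\le\frac8\pi M(\omega)^{-1}$.*

*Proof:* Let $G=M^{-1}$, $\bar G=\mathbb EG$ and $s_j=a_j^TGa_j$. The mean is finite because $G\le(\max_jg_j^2)(B^TB)^{-1}$. Write $M=\sum x\,a_ja_j^T$, summed over Poisson points $(j,x)$ with intensity $\nu$ for each $j$. By the Sherman–Morrison formula, adding the point $(j,x)$ replaces $Ga_j$ by $Ga_j/(1+xs_j)$. Since $\int x(1+xs)^{-2}\nu(dx)=\sqrt{\pi/(8s)}$, Mecke's formula applied to $G=GMG$ gives, for every vector $v$,

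$$
v^T\bar Gv=\sqrt{\frac\pi8}\sum_j\mathbb E\frac{(a_j^TGv)^2}{\sqrt{s_j}}\ \ge\ \sqrt{\frac\pi8}\sum_j\frac{(a_j^T\bar Gv)^2}{\mathbb E\sqrt{s_j}}.\tag{2.8}
$$

The last step is the Cauchy–Schwarz inequality.

Let $\beta$ be the least number with $\bar G\le\beta M(\omega)^{-1}$. By (2.3) and the hypothesis, $\mathbb E\sqrt{s_j}\le(a_j^T\bar Ga_j)^{1/2}\le\sqrt\beta\,\omega_j$. Now (2.8) yields $\bar G\ge\sqrt{\pi/(8\beta)}\;\bar GM(\omega)\bar G$, that is, $\bar G\le\sqrt{8\beta/\pi}\,M(\omega)^{-1}$. Hence $\beta\le\sqrt{8\beta/\pi}$, or $\beta\le8/\pi$. ∎

The next two lemmas share the following setting. The unit vectors $u_j$ span $\mathbb R^m$, the numbers $h_j>0$ satisfy

$$
\sum_jh_ju_ju_j^T\le I,\tag{2.9}
$$

and $Y\ge3$. Take Poisson points $(j,x)$ with intensity $h_j\nu$ for each $j$, and set

$$
\widehat M=\sum_{(j,x)}\hat x\,u_ju_j^T,\qquad\hat x=\min(x,Y).
$$

The norm of $\mathbb E\,\widehat M(XI+\widehat M)^{-1}$ decreases continuously from $1$ to $0$ as $X$ runs through $(0,\infty)$. Fix $X$ so that

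$$
\|\mathbb E\,\widehat MG\|_2=\|I-X\,\mathbb EG\|_2=\frac1{20},\qquad\text{where now } G=(XI+\widehat M)^{-1}.\tag{2.10}
$$

**Lemma 2.2** *For every unit vector $u$ and every $t\ge X$,*

$$
\mathbb P\Big\{u^TGu<\frac1{8t}\Big\}\le\frac2{\sqrt t}+\Big(\frac Xt\Big)^{3/4}.
$$

*Proof:* Call $j$ *near* if $(u_j^Tu)^2>1/2$, and *far* otherwise. Split $\widehat M=\widehat M_{\rm near}+\widehat M_{\rm far}$ accordingly. By (2.9) the near $h_j$ sum to at most $2$. So (2.6) gives $\mathbb P\{\|\widehat M_{\rm near}\|_2>t\}\le\mathbb P\{4/g_1^2>t\}\le2/\sqrt t$. Outside this event,

$$
XI+\widehat M\le2t\,(I+\widehat M_{\rm far}/t).\tag{2.11}
$$

For $0<p\le1$, form $F_p$ from $\widehat M_{\rm far}/X$ by keeping each point independently with probability $p$. Dividing the points by $t$ turns $\nu$ into $t^{-1/2}\nu$, and the cap $Y/t$ is at most $Y/X$. Hence there is a coupling with $\widehat M_{\rm far}/t\le F_p$ for $p=\sqrt{X/t}$. Let $H=(I+F_p)^{-1}$, let $f$ be the indicator of $\{u^THu<1/4\}$, and let $\mu(p)=\mathbb Ef$. By (2.11) it suffices to prove

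$$
\mu(p)\le p^{3/2}.\tag{2.12}
$$

We may discard the points below a positive cutoff, so that the intensity is finite. Indeed, the event for the full process is the increasing union of the events with a cutoff.

Since $F_p\le\widehat M/X$, (2.10) gives $0\le\mathbb E(I-H)\le I/20$. By Markov's inequality, $\mu(p)\le1/15$. After a far point $\xi=(j,x)$ of any size is added, the new value of $u^THu$ is at least

$$
u^THu-\frac{(u^THu_j)^2}{u_j^THu_j}=\min_{\zeta\in\mathbb R}\,(u-\zeta u_j)^TH(u-\zeta u_j).\tag{2.13}
$$

The compression of $I-H\ge0$ to the plane spanned by $u$ and $u_j$ has expected trace at most $1/10$. With probability at least $4/5$ this trace is at most $1/2$. In that case (2.13) is at least $1/4$, because $\|u-\zeta u_j\|_2^2\ge1/2$. Thus $\mathbb ED_\xi f\le1/5$ for every far $\xi$.

The event is increasing, so $D_\xi f\in\{0,1\}$. By the Margulis–Russo formula, the first integral in (2.7), taken with the intensity of the thinned process, equals $p\mu'(p)$. The second integral is at most one fifth of the first. Therefore

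$$
p\mu'(p)\ge\tfrac53\,\mu(1-\mu)\ge\tfrac32\,\mu(p).
$$

So $\mu(p)/p^{3/2}$ is nondecreasing on $(0,1]$, which proves (2.12). ∎

**Lemma 2.3** $X\lesssim\log Y$.

*Proof:* We may assume $X\ge1$. For $i=1,2$ put $I_i(s)=\int\hat x(1+\hat xs)^{-i}\nu(dx)$. With $\zeta=\min(1/s,Y)$,

$$
I_1(s)\le\int\min(x,\zeta)\,\nu(dx)\lesssim\sqrt\zeta,\qquad I_2(s)\ge\frac14\int_0^\zeta x\,\nu(dx)\gtrsim\sqrt\zeta .
$$

Let $s_j=u_j^TGu_j$. Lemma 2.2 gives

$$
\mathbb E\frac{I_1(s_j)^2}{I_2(s_j)}\lesssim\mathbb E\min\Big(\frac1{8s_j},Y\Big)^{1/2}=\int_0^Y\mathbb P\Big\{s_j<\frac1{8t}\Big\}\frac{dt}{2\sqrt t}\le3\sqrt X+\log Y.\tag{2.14}
$$

Choose a unit vector $v$ that attains the norm in (2.10). As in Lemma 2.1, Mecke's formula gives

$$
\frac1{20}=\mathbb E\,v^T\widehat MGv=\sum_jh_j\,(v^Tu_j)\,\mathbb E\big[I_1(s_j)\,u_j^TGv\big],
$$

$$
\frac1X\ge\mathbb E\,v^TG\widehat MGv=\sum_jh_j\,\mathbb E\big[I_2(s_j)\,(u_j^TGv)^2\big].
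$$

The first application is legitimate because $\|G\|_2\le1/X$ and $\int\hat x\,d\nu<\infty$. By the Cauchy–Schwarz inequality, (2.9) and (2.14),

$$
\frac1{400}\le\frac1X\sum_jh_j(v^Tu_j)^2\,\mathbb E\frac{I_1(s_j)^2}{I_2(s_j)}\lesssim\frac{\sqrt X+\log Y}X .
$$

The claim follows. ∎

We can now prove the main result.

**Theorem 2.1** *Let $A$ be real, symmetric and nonsingular, and positive definite in the case of CG. Let $b$ be standard real Gaussian, and let $k$ be less than the number of distinct eigenvalues of $A$. For any positive weights $\omega$, put $\gamma=\min_j\eta_j(\omega)/\omega_j$ and $\Gamma=\max_j\eta_j(\omega)/\omega_j$. Then, for all $\delta>0$,*

$$
\mathbb E\rho_k^2\le\frac8\pi\,\Gamma\,\Phi_k(\omega)^2,\qquad
\mathbb P\left\{\rho_k\le\delta\sqrt{\frac\gamma{\log(k+2)}}\;\Phi_k(\omega)\right\}\le C\delta.\tag{2.15}
$$

*For the weights $\omega^*$ of (2.4) we have $\gamma=\Gamma=1$, which gives (1.1).*

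*Proof:* The first inequality follows from (2.3) and Lemma 2.1 applied to $\Gamma\omega$.

For the second, replace $\omega$ by $\gamma\omega$, so that $\gamma=1$. Choose $B$ with $M(\omega)=I$. Then $\|\varphi\|_2=\Phi_k(\omega)$, and (2.3) shows that $h_j=\|a_j\|_2\ge\omega_j$. With $u_j=a_j/h_j$ we have $\sum_jh_ju_ju_j^T=\sum_ja_ja_j^T/h_j\le I$. This is (2.9), and it implies $h_j\le1$.

Realize $h_j^2/g_j^2$ as the sum of the points with index $j$. Take $Y=400(k+1)^2$ and $w_j=\max(g_j^2,1/Y)$. Since $h_j^2/w_j\le\min(h_j^2/g_j^2,Y)$, we have $M(w)\le\widehat M$. By (2.10) and Markov's inequality, with probability at least $9/10$,

$$
\Phi_k(w)^2\ge\varphi^TG\varphi\ge\frac{\|\varphi\|_2^2}{2X}.\tag{2.16}
$$

Next we pass from $w_j$ to $g_j^2$. Let $\sigma_j$ be the maximum of $w_jy_j^2/\sum_iw_iy_i^2$ over $y\in\mathcal V+\mathbb Rd$. The $\sigma_j$ are the diagonal entries of an orthogonal projector of rank $k+1$. Each $\sigma_j$ is nondecreasing in $w_j$, and $w_j$ takes its least value on $\{g_j^2<1/Y\}$. Hence

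$$
\mathbb E\sum_{j:\,g_j^2<1/Y}\sigma_j\le\mathbb P\{g_1^2<1/Y\}\,(k+1)\le\frac1{20}.
$$

With probability at least $9/10$ this sum is at most $1/2$. Then $\sum_jg_j^2y_j^2\ge\frac12\sum_jw_jy_j^2$ on $\mathcal V+\mathbb Rd$, so $\rho_k^2\ge\Phi_k(w)^2/2$. Together with (2.16) and Lemma 2.3, this gives

$$
\mathbb P\{\rho_k\ge x\}\ge\frac45,\qquad x=\frac{\|\varphi\|_2}{2\sqrt X}\gtrsim\frac{\Phi_k(\omega)}{\sqrt{\log(k+2)}}.
$$

Finally, let $M_1,\dots,M_r$ be independent copies of $M$. By (2.5), $r^{-2}\sum_iM_i$ has the law of $M$, and it dominates each $r^{-2}M_i$. Thus $4/5\le\mathbb P\{\rho_k\ge x/r\}^r$. It follows that $\mathbb P\{\rho_k<x/r\}\le1/(4r)$ for every integer $r\ge1$, which completes the proof. ∎

*Remark* **2.1** The proof allows any positive $d_j$. It therefore covers every centered Gaussian $b$ whose covariance is positive definite and commutes with $A$, for example $b=Ax$ with a standard Gaussian solution $x$.

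*Remark* **2.2** Let $\mathbf 1$ denote the flat weights. Then $\Phi_k(\mathbf 1)$ is the least root mean square residual of a polynomial of degree $k$ fixed in advance, as in Richardson's method. If $y\in d+\mathcal V$ is the minimizer for $\omega^*$, then $(\omega_j^*y_j)_j\in\mathcal V^\perp$, so (2.3) gives $|y_j|\le\Phi_k(\omega^*)$. Also $\sum_j(1-\omega_j^*)=k$. Hence

$$
\Phi_k(\mathbf 1)^2\le\sum_j\omega_j^*y_j^2+\sum_j(1-\omega_j^*)y_j^2\le(k+1)\,\Phi_k(\omega^*)^2 .
$$

So adapting to a Gaussian $b$ typically gains a factor of at most $O(\sqrt{(k+1)\log(k+2)})$, in any dimension. Section 4 shows that a gain of order $\sqrt k$ occurs.

## 3 Frank's example

Frank's matrix is tridiagonal of order $n$, with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. The model matrix differs only in having diagonal $(2,2,\dots,2)$. Their eigenvalues are [12]

$$
\lambda_j=2-2\cos\theta_j,\quad\theta_j=\frac{\pi y_j}N,\qquad
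(y_j,N)=\begin{cases}(j-\frac12,\ n+\frac12)&\text{for Frank's matrix},\\ (j,\ n+1)&\text{for the model matrix}.\end{cases}\tag{3.1}
$$

We write $\lambda=2-2\cos\theta$, $m=n-k$ and $J=n/m$. The two lemmas below serve both examples. The first uses the classical duality of discrete orthogonal polynomials [3]; for its use at the step $k=n-1$, see [13].

**Lemma 3.1** *Let the $\lambda_j$ be distinct, and put $\chi(\lambda)=\prod_i(1-\lambda/\lambda_i)$ and $\ell_j=-1/(\lambda_j\chi'(\lambda_j))$. Then $\mathcal V^\perp$ consists of the vectors with entries $z_j=\ell_jq(\lambda_j)/d_j$, where $\deg q<m$, and $z^Td=q(0)$. Moreover:*

*(a) If $z\in\mathcal V^\perp$ and $z^Td=1$, then $\mathbb P\{\rho_k\le\delta/\|z\|_1\}\le\delta$.*

*(b) If $|z_j|\lesssim\omega_j\|z\|_\omega$ and $|z^Td|\lesssim x\|z\|_\omega$ for all $z\in\mathcal V^\perp$ and all $j$, then $\mathbb E\rho_k^2\lesssim x^2$.*

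*Proof:* The $\ell_j$ are the values at $0$ of the Lagrange basis polynomials. So $\sum_j\ell_jp(\lambda_j)q(\lambda_j)=p(0)q(0)$ when $\deg p\le k$ and $\deg q<m$. A dimension count gives the description of $\mathcal V^\perp$. For (a), (2.3) gives $\rho_k^{-2}\le\sum_jz_j^2/g_j^2$, and we apply (2.6). For (b), (2.3) gives $\Gamma\lesssim1$ and $\Phi_k(\omega)\lesssim x$, and we apply Theorem 2.1. ∎

**Lemma 3.2** *The following hold for both grids in (3.1).*

*(a) Let $s$ be a cosine polynomial of degree at most $m$, or such a polynomial times $\sin(\theta/2)$, and let $S=\max|s|>0$. Then $|s'|\le2mS$. If $J$ exceeds an absolute constant, then $|s(\theta_j)|\ge S/2$ for at least $cJ$ indices $j$. If $s(0)=0$, all these indices satisfy $j\ge cJ$.*

*(b) There is a cosine polynomial $\tau_*$ of degree at most $m$ with $\tau_*(0)=1$, $\tau_*(\pi)=0$ and $|\tau_*(\theta_j)|\lesssim(1+j/J)^{-4}$.*

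*(c) For CG, $\mathbb E\rho_k^2\lesssim n^2$. For MINRES, $\mathbb E\rho_k^2\le N/(2k+1)$, and $\rho_k\asymp\sqrt{n/(k+1)}$ if $k+1\le n/8$.*

*Proof:* (a) The derivative bound is Bernstein's inequality. The function $|s|$ is even and $2\pi$-periodic, so $|s|\ge S/2$ on a subinterval of $[0,\pi]$ of length $1/(4m)$. If $s(0)=0$, then $|s(\theta)|\ge S/2$ forces $|\theta|\ge1/(4m)$.

(b) With $r=\lfloor(m+1)/2\rfloor$, take

$$
\tau_*(\theta)=\cos^2\frac\theta2\left(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\right)^4 .
$$

(c) For CG, $\mathbb E\rho_k^2\le\sum_j1/\lambda_j\lesssim n^2$. For MINRES, use $p=(2k+1)^{-1}\sum_{|l|\le k}e^{il\theta}$. The points $\pm\theta_j$ belong to a uniform grid of $2N$ points on the circle, and $p^2$ sums to $2N/(2k+1)$ over that grid.

For the lower bound, split the indices into residue classes modulo $r=\lfloor n/(8(k+1))\rfloor$. Every point of $[0,\pi]$ is within $r\pi/N$ of a node of each class, and $kr\pi/N<1/2$. By Bernstein's inequality, $|p(0)|\le2\max_{j\in\rm class}|p(\lambda_j)|$ whenever $\deg p\le k$. By the Hahn–Banach theorem, each class therefore supports some $z\in\mathcal V^\perp$ with $z^Td=1$ and $\|z\|_1\le2$. For every admissible $p$, that class contributes at least $(\sum_jz_j^2/g_j^2)^{-1}$ to $\sum_jg_j^2p(\lambda_j)^2$. These lower bounds are independent. By (2.6), $4\rho_k^2$ stochastically dominates a $\chi^2_r$ variable, and $\mathbb P\{\chi_r^2\le\delta^2r\}\le\sqrt e\,\delta$. ∎

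**Theorem 3.1** *For Frank's matrix, a standard real Gaussian $b$ and $0\le k<n$,*

$$
\rho_k\asymp n-k\quad\text{for CG},\qquad
\rho_k\asymp\frac{\sqrt{n/(k+1)}}{\log\big(en/(n-k)\big)}\quad\text{for MINRES}.\tag{3.2}
$$

*Proof:* Here $\chi=\cos(N\theta)/\cos(\theta/2)$, so $|\ell_j|=\cos^2(\theta_j/2)/(N\sin(\theta_j/2))$. As $q$ varies, $\tau=q\cos^2(\theta/2)$ runs through the cosine polynomials of degree at most $m$ that vanish at $\pi$. We have $z^Td=\tau(0)$ and

$$
z_j=\pm\frac2N\tau(\theta_j)\quad\text{for CG},\qquad z_j=\pm\frac{\tau(\theta_j)}{N\sin(\theta_j/2)}\quad\text{for MINRES}.
$$

Put $L=\log(eJ)$, and note that $cj\le N\sin(\theta_j/2)\le Cj$. The choice $\tau=\tau_*$ gives $\|z\|_1\lesssim1/m$ for CG and $\|z\|_1\lesssim L$ for MINRES. Lemma 3.1(a) then gives the lower bounds, except for MINRES with $k+1\le n/8$, which Lemma 3.2(c) covers. Lemma 3.2(c) also gives the upper bounds when $J$ is bounded. So assume that $J$ exceeds a large absolute constant.

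For CG take $\omega_j=1/J$ and $s=2\tau/N$. Lemma 3.2(a) gives $\|z\|_\omega\gtrsim JS$. Hence $|z_j|\le S\lesssim\omega_j\|z\|_\omega$ and $|\tau(0)|\le NS/2\lesssim m\|z\|_\omega$. Lemma 3.1(b) applies.

For MINRES take $\omega_j=1/(jL)+1/J$. With $a=\tau(0)$, write

$$
\pm z_j=\frac a{N\sin(\theta_j/2)}+s(\theta_j),\qquad s=\frac{\tau-a}{N\sin(\theta/2)}.\tag{3.3}
$$

Since $\sin^2(\theta/2)$ divides $\tau-a$, the function $s$ has the form required in Lemma 3.2(a), and $s(0)=0$. We claim that

$$
\|z\|_\omega\gtrsim\max(|a|L,\ JS).\tag{3.4}
$$

Suppose first that $|a|L\ge JS$. For $j\le cJ/L$ with $c$ small, the first term in (3.3) is at least $2S$ in magnitude, and $\omega_j\le2/(jL)$. Therefore

$$
\|z\|_\omega^2\gtrsim a^2L\sum_{j\le cJ/L}\frac1j\gtrsim a^2L^2 .
$$

Suppose instead that $|a|L<JS$. At the $cJ$ indices supplied by Lemma 3.2(a), the first term is at most $C|a|/J\le CS/L\le S/4$ in magnitude, and $\omega_j\lesssim1/J$. Therefore $\|z\|_\omega^2\gtrsim J^2S^2$. This proves (3.4).

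It follows that $|z_j|\lesssim|a|/j+S\lesssim\omega_j\|z\|_\omega$ and $|a|\lesssim\|z\|_\omega/L$. Lemma 3.1(b) completes the proof. ∎

The relative error $\rho_k/\rho_0$ of CG is thus of order $1-k/n$ in probability. It is of order $\varepsilon$ only when about $\varepsilon n$ steps remain, so Frank's example is hard for typical right-hand sides too. For MINRES, the flat value $\Phi_k(\mathbf 1)$ has order $\sqrt{n/(k+1)}$ by [12, (3.12)]. At $k=n-1$ it exceeds the typical residual by a factor of order $\log n$.

## 4 The model problem

We turn to the second matrix in (3.1), which discretizes the one-dimensional Poisson equation with Dirichlet conditions.

**Theorem 4.1** *For the model matrix, a standard real Gaussian $b$ and $0\le k<n$,*

$$
\rho_k\asymp\frac{(n-k)^2}n\quad\text{for CG},\qquad
\rho_k\asymp\sqrt{\frac n{k+1}}\;\frac{n-k}n\quad\text{for MINRES}.\tag{4.1}
$$

*Proof:* Now $\chi=\sin(N\theta)/(N\sin\theta)$ and $|\ell_j|=2\cos^2(\theta_j/2)$. With $\tau$ as before, $z_j=\pm s(\theta_j)$, where $s=4\tau\sin(\theta/2)$ for CG and $s=2\tau$ for MINRES.

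The choice $\tau=\tau_*$ gives $\|z\|_1\lesssim J^2/n$ for CG and $\|z\|_1\lesssim J$ for MINRES. Lemmas 3.1(a) and 3.2(c) give the lower bounds, and also the upper bounds for bounded $J$.

For large $J$ take $\omega_j=1/J$. Lemma 3.2(a) gives $|z_j|\le S\lesssim\|z\|_\omega/J$. For CG, $|\tau(0)|=|s'(0)|/2\le mS\lesssim(m^2/n)\|z\|_\omega$. For MINRES, $|\tau(0)|\le S/2\lesssim(m/n)\|z\|_\omega$. Apply Lemma 3.1(b). ∎

For MINRES, the flat value has order $\sqrt{(n-k)/(k+1)}$ by [12, (4.13)]. It exceeds the typical residual by a factor of order $\sqrt{n/(n-k)}$, which is $\sqrt{k+1}$ at $k=n-1$.

Two copies of the model matrix show that the logarithm in (1.1) is needed.

**Theorem 4.2** *Let $A$ be the direct sum of two model matrices of order $n$, and consider MINRES at step $k=n-1$. With probability tending to one as $n\to\infty$,*

$$
\rho_k\le\frac{C\,\Phi_k(\omega^*)}{\sqrt{\log(k+2)}}.
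$$

*Proof:* By uniqueness in (2.4), the two copies of an eigenvalue have the same weight. The corresponding rows of $\Omega^{1/2}V$ are equal, so the projector in (2.2) has diagonal entries at most $1/2$. Hence $\omega_j^*\ge1/2$.

Now merge equal eigenvalues, adding their weights. By (2.3) and Lemma 3.1 with $m=1$,

$$
\Phi_k(\omega^*)^{-2}\le\sum_{j=1}^n\ell_j^2\le4n,\qquad
\rho_k^{-2}=\sum_{j=1}^n\frac{\ell_j^2}{g_j^2+g_{n+j}^2}\ge\sum_{j\le n/2}\min\Big(\frac1{g_j^2+g_{n+j}^2},\,n\Big).
$$

We have $\mathbb P\{(g_1^2+g_2^2)^{-1}>x\}=1-e^{-1/(2x)}$. So the last sum has mean at least $cn\log n$ and variance at most $Cn^2$. Chebyshev's inequality finishes the proof. ∎

## 5 The limiting convergence curves

The estimates (3.2) and (4.1) leave a random factor of order one. It persists as $n\to\infty$, in contrast to the deterministic limits of [5, 16].

Consider either matrix in (3.1). Fix one sequence $g_1,g_2,\dots$, and for each $n$ use its first $n$ terms as the eigencomponents of $b$. Put $\alpha=0$ for MINRES and $\alpha=1$ for CG. For $0<t<1$ define

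$$
R(t)^2=\inf_f\sum_{j\ge1}\frac{g_j^2\,f(y_j)^2}{(\pi y_j)^{2\alpha}}.\tag{5.1}
$$

The infimum is over real even Schwartz functions $f$ with $f(0)=1$ whose Fourier transform is supported in $(-\pi t,\pi t)$. The function $R$ is nonincreasing.

**Theorem 5.1** *Almost surely, $n^{-\alpha}\rho_{\lfloor tn\rfloor}\to R(t)$ at every $t\in(0,1)$ where $R$ is continuous. For CG, $\rho_0/n\to R_0=(\sum_jg_j^2/(\pi y_j)^2)^{1/2}$ almost surely, and for each $t\in(0,1)$ the ratio $R(t)/R_0$ is almost surely positive and has a nondegenerate law.*

*Proof:* For fixed $j$ we have $n^{-\alpha}d_j\to(\pi y_j)^{-\alpha}$, and always $(\pi y_j)^{-\alpha}\le n^{-\alpha}d_j\lesssim y_j^{-\alpha}$. This gives the limit of $\rho_0/n$. Almost surely $\sum_jg_j^2/j^2<\infty$ and, by the Borel–Cantelli lemma, $\inf_jj^2|g_j|>0$. Fix such a sequence, and put $k=\lfloor tn\rfloor$.

Let $f$ be admissible in (5.1). By Poisson summation, for large $n$ the function $\sum_{l\in\mathbb Z}f(y+2Nl)$ is a cosine polynomial of degree at most $k$ in $\theta=\pi y/N$. It tends to $f$ pointwise and is $O((1+|y|)^{-2})$ on $|y|\le N$, uniformly in $n$. Normalizing it at $0$ and using dominated convergence, we get

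$$
\limsup n^{-\alpha}\rho_k\le R(t).\tag{5.2}
$$

Conversely, let $Q_n(y)$ be the minimizing polynomial times $\cos^2(\theta/2)$, as a function of $y$. It is even and $2N$-periodic, with $Q_n(0)=1$ and $Q_n(N)=0$, and

$$
\sum_{j\le n}\frac{g_j^2\,Q_n(y_j)^2}{(\pi y_j)^{2\alpha}}\le n^{-2\alpha}\rho_k^2.\tag{5.3}
$$

By (5.2) the right-hand side is bounded. Hence $Q_n(y)=O((1+|y|)^3)$ on the lattice $y_1+\mathbb Z$, uniformly in $n$.

Choose a Schwartz function $\psi$ whose Fourier transform is supported in $(-\pi,\pi)$ and equals $1$ on a neighborhood of $[-\pi t,\pi t]$. For large $n$,

$$
Q_n(y)=\sum_{x\in y_1+\mathbb Z}Q_n(x)\,\psi(y-x).
$$

Pass to a subsequence that realizes $\liminf n^{-\alpha}\rho_k$ and along which all lattice values converge. Then $Q_n$ tends to a smooth even function $Q$ with $Q(0)=1$. All derivatives of $Q$ have polynomial growth, and its Fourier transform is supported in $[-\pi t,\pi t]$.

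Multiply $Q$ by the Fourier transform of a smooth even probability density supported in $(-\pi\varepsilon,\pi\varepsilon)$. The product is admissible for $t+\varepsilon$ and is at most $|Q|$ in magnitude. Fatou's lemma applied to (5.3) gives $R(t+\varepsilon)\le\liminf n^{-\alpha}\rho_k$. With (5.2), this proves the convergence.

For CG, positivity of $R(t)$ follows from (5.2) and the lower bounds in Theorems 3.1 and 4.1. For an admissible $f$, the function $(1-y^2/y_1^2)f(y)$ is also admissible, and it bounds $R(t)$ by a finite quantity independent of $g_1$. On the other hand, $R_0\ge|g_1|/(\pi y_1)$. So $R(t)/R_0$ falls below any positive number with positive probability, and it cannot be constant. ∎

## 6 Concluding Remarks

For a real Gaussian right-hand side, the CG or MINRES residual at each step is determined, up to a factor $O(\sqrt{\log(k+2)})$ in probability, by one weighted least squares problem on the spectrum. Its weights solve (2.4). They need not be computed exactly, since Theorem 2.1 accepts any trial weights and measures their quality by $\gamma$ and $\Gamma$. Explicit trial weights gave the upper bounds near termination for both hard cases.

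We have not settled the following.

- The logarithm is needed for the doubled model matrix and is not needed for the two hard cases themselves. We do not have a description of the spectra for which it can be dropped.
- We have not proved that the curve $R$ of Section 5 is continuous. Being monotone, it has at most countably many jumps, and Theorem 5.1 does not assert convergence at those points.
- The proofs use the exact stability (2.5). They do not cover non-Gaussian right-hand sides or rounding errors.
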